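\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}

\title{Optimal adaptive forgetting for online kernel changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive forgetting factors are meant to let a changepoint detector with a few stored averages respond well to changes of every size. We determine how far this is possible. We consider all detectors that store $r$ recursively weighted averages of kernel features, with weights chosen by an arbitrary randomized rule from the inner products observed so far. Suppose that the number of observations needed to resolve the change is only known to lie between $1$ and $R$. Up to logarithmic factors, the smallest inflation of the expected detection delay that can be guaranteed for every kernel is $R^{1/(6(2^r-1))}$. If the weights are deterministic, it is $R^{1/(4r)}$. Adaptive forgetting is therefore exponentially more economical than deterministic forgetting, although no rule removes the polynomial loss with a fixed number of averages. To attain the minimax delay over a horizon $N$, $(1+o(1))\log_2\log N$ averages are necessary and sufficient. We also obtain a fully nonparametric detector that needs no window parameter or reference sample, stores $\log_2\log_2t+O(1)$ feature vectors at time $t$, and performs a bounded number of vector operations per observation. Existing detectors with the same delay rate need order $\log t$ of both.
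\end{abstract}

\noindent{\it Keywords:} Adaptive forgetting factor, expected detection delay, kernel methods, lower bounds, online changepoint detection

\section{Introduction}\label{sec:intro}

Since \citet{page}, an online changepoint detector has been judged by how quickly it reacts to a change, subject to a constraint on false alarms. When both distributions are known, one recursively updated statistic achieves the best delay \citep{lorden,pollak}. When the size of the change is unknown, the detector must decide how much of the past to use. Large changes call for a short memory and small changes for a long one. In the EWMA chart of \citet{roberts}, this decision is the choice of the forgetting factor.

The decision is especially costly for kernel methods, which detect general distributional changes through the maximum mean discrepancy \citep[MMD;][]{gretton}, because every stored average is a long feature vector. \citet{li} and \citet{weixie} compare windows of bounded length with reference data. \citet{keriven} propose NEWMA, which stores two averages with fixed forgetting factors. \citet{kalinke} remove the window parameter with a dyadic grid of averages, a device that goes back to \citet{lai95}. For a change of MMD $\Delta$ at time $k$, their Online RFF MMD has delay $O(\Delta^{-2}\log k)$ with high probability, at a cost of order $\log t$ stored vectors and order $\log t$ vector operations at time $t$. \citet{moen} obtains logarithmic costs for a general class of tests. For a fixed alternative in a one-parameter family, \citet{lordenpollak} attain near-optimality with one restarted estimate. \citet{halme} attain first-order optimality with a doubly logarithmic number of sliding windows, again for a fixed alternative.

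A different approach keeps the number of averages constant and lets the data choose the forgetting factor \citep{anagnostopoulos,bodenham}. \citet{jb} bring this approach to kernel methods. Their detector, OKAFF, tunes its forgetting factor by gradient descent and performs well empirically. Their theorems, however, concern deterministic forgetting factors when there is no change. Two questions about the approach are left open. Can a few self-tuned averages replace the logarithmic grid? Can they do anything that deterministic forgetting factors cannot?

We answer both questions, for all tuning rules at once. With $r$ averages, the price of adapting to a range $R$ of change sizes is, up to logarithmic factors,
\[
R^{1/(6(2^r-1))}\quad\text{for adaptive weights},\qquad
R^{1/(4r)}\quad\text{for deterministic weights}.
\]
Thus $r$ adaptive averages do the work of about $\frac32(2^r-1)$ deterministic ones. A constant number of averages cannot replace the grid, but a doubly logarithmic number can, and then the delay is minimax optimal up to a constant. In the optimal method, each average chooses its memory length at random, and the averages differ in how often they commit to a choice.

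Several ingredients have precedents. Starting tests of many lengths at random times is a technique from nonstationary bandits \citep{auer,weiluo}. The repeated squaring of a failure probability resembles the analysis of balanced allocations \citep{azar}. \citet{luhazan} use a doubly logarithmic number of experts for adaptive regret, with deterministic lifespans and a polynomial loss. Our class of detectors is analogous to the linear-span model for first-order optimization \citep{nesterov}. To our knowledge, no lower bound covering all data-driven forgetting rules was previously available.

Section~\ref{sec:prelim} sets out the problem and the class of detectors. Section~\ref{sec:method} states the results and describes the method, and Section~\ref{sec:conc} discusses their scope. All proofs are in the Supplementary Material, Section~\ref{sec:supp}.

\section{Preliminaries}\label{sec:prelim}

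Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

\subsection{Changepoint detection}

Let $X_1,X_2,\ldots$ be independent. Under $\Pp_\infty$ they all have law $p$. Under $\Pp_k$, $k\ge0$, the first $k$ have law $p$ and the others have law $q$. Fix a horizon $N$ and $\alpha\in(0,1/2]$. A stopping time $T$ has \emph{level} $\alpha$ if $\Pp_\infty(T\le N)\le\alpha$ for every $p$ under consideration. Its average run length is then at least $N/2$. Its expected detection delay is
\[
\operatorname{EDD}_k:=\E_k[T-k\mid T>k].
\]
For $k\le N$ we have $\Pp_k(T>k)\ge1/2$, so that $\operatorname{EDD}_k\le2\E_k(T-k)^+$.

\subsection{Mean embeddings and the size of a change}

Let $K$ be a measurable positive semidefinite kernel with a separable reproducing kernel Hilbert space, and let $Y_t=K(X_t,\cdot)$. If $\E_{X\sim p}K(X,X)<\infty$, then $K(X,\cdot)$ has a mean $\mu_p$ and a covariance operator $\Sigma_p$. The MMD between $p$ and $q$ is $\Delta:=\|\mu_q-\mu_p\|$.

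For a noise level $\sigma>0$, let $\mathcal P_\sigma$ be the set of such laws with $\|\Sigma_p\|_{\HS}\le\sigma$. The squared Hilbert--Schmidt norm is the variance of the centred kernel, denoted $\zeta_K$ by \citet{jb}. If $K(x,x)\le1$ for all $x$, then every law belongs to $\mathcal P_1$. For $p,q\in\mathcal P_\sigma$, an MMD test resolves the change using a number of observations of order
\[
n(p,q):=\max\{1,\sigma/\Delta^2\}.
\]

\begin{definition}[Price of adaptation]
For a range $R\ge2$, the price of a stopping time $T$ is
\[
\mathcal D(T):=\sup\Big\{\frac{\operatorname{EDD}_k}{n(p,q)}:\ p,q\in\mathcal P_\sigma,\ n(p,q)\le R,\ 0\le k\le N\Big\}.
\]
\end{definition}

Even with unlimited memory, no price below $c\log(N/\alpha)$ can be guaranteed for every kernel when $\alpha\ge e^{-N}$. This follows from a standard change of measure \citep{lai98}. Take the linear kernel, $\sigma=1$, $p=\mathcal N(0,1)$, $q=\mathcal N(1,1)$ and $m=\lfloor c\log(N/\alpha)\rfloor$. Some $k\le N$ has $\Pp_\infty(k<T\le k+m)\le2\alpha m/N$. The Cauchy--Schwarz inequality then gives $\Pp_k(k<T\le k+m)\le(2\alpha me^m/N)^{1/2}\le1/4$, so $\operatorname{EDD}_k\ge m/2$.

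\subsection{Detectors based on forgetting factors}

Except in Theorem~\ref{thm:unknown}, the detector is given the pre-change embedding and works with the centred features $Z_t:=Y_t-\mu_p$.

\begin{definition}[$r$-average detector]\label{def:det}
An $r$-average detector stores vectors $M^1_t,\ldots,M^r_t$, initially zero. It has access to $\|\mu_p\|^2$ and to a random seed independent of the data. At time $t$ it observes the scalars
\[
\|Z_t\|^2,\qquad\ip{\mu_p}{Z_t},\qquad\ip{M^i_{t-1}}{Z_t},\quad i=1,\ldots,r.
\]
It then decides whether to stop, chooses real weights $\lambda_t^{ij}$ and $b_t^i$, and updates
\begin{equation}\label{eq:update}
M^i_t=\sum_{j=1}^r\lambda^{ij}_tM^j_{t-1}+b^i_tZ_t,\qquad i=1,\ldots,r.
\end{equation}
The decision and the weights are arbitrary measurable functions of the seed and of all scalars observed so far. The detector has \emph{deterministic weights} if the $\lambda_t^{ij}$ and $b_t^i$ are nonrandom, although they may vary with $t$.
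\end{definition}

All inner products among $M_t^1,\ldots,M_t^r$ and $\mu_p$ can be computed recursively from the observed scalars. Uncentred averages are therefore covered as well. Scalar storage and computation are unrestricted.

\begin{example}\label{ex:okaff}
Consider the following methods with the exact kernel and a fixed bandwidth. NEWMA has $r=2$ and deterministic weights. The dyadic scheme of \citet{kalinke} has $r=O(\log N)$ and deterministic weights. OKAFF stores $M_t=\lambda_{t-1}M_{t-1}+Y_t$ and its derivative $M'_t=M_{t-1}+\lambda_{t-1}M'_{t-1}$. Its gradient step and its statistic depend only on inner products. It is thus a $2$-average detector for every learning rate and every fixed or adaptive threshold.
\end{example}

\section{Proposed method: RAFF}\label{sec:method}

We first state the results and then describe the method that attains them, which we call RAFF, for randomized adaptive forgetting factors. Define
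\[
\nu_r:=6(2^r-1),\qquad\text{so that}\quad\nu_0=0,\quad\nu_{r+1}=2\nu_r+6.
\]
The following two theorems identify the price of adaptation for every number of averages.

\begin{theorem}\label{thm:upper}
Let $2\le R\le N$ and $r\ge1$. For every kernel and every $\sigma$, there is an $r$-average detector of level $\alpha$ with
\[
\mathcal D(T)\le C\log^5(N/\alpha)\,R^{1/\nu_r}.
\]
There is also one with deterministic weights and $\mathcal D(T)\le C\log^5(N/\alpha)\,R^{1/(4r)}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $2\le R\le\sqrt N$. Let $K(x,y)=\exp\{-\|x-y\|^2/(2d)\}$ on $\mathbb R^d$ and $\sigma=1/(2\sqrt d)$, where $d$ is sufficiently large in terms of $N$. For every $r\ge1$, every $r$-average detector of level $1/2$ satisfies
\[
\mathcal D(T)\ge c\,(\log N)^{-5}\,R^{1/\nu_r}.
\]
If its weights are deterministic, then $\mathcal D(T)\ge c\,(\log N)^{-5}\,R^{1/(4r)}$. Both bounds remain true if $p$ is known to be $\mathcal N(0,I_d)$ and $q$ is known to be Gaussian.
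\end{theorem}

The bandwidth in Theorem~\ref{thm:lower} is asymptotically the one chosen by the median heuristic. By Example~\ref{ex:okaff}, no learning rate or threshold, and no replacement for the gradient step, brings the price of OKAFF below $R^{1/18}$, up to logarithms. For $r=1,2,3,4$, the adaptive exponents are $1/6$, $1/18$, $1/42$, $1/90$, and the deterministic exponents are $1/4$, $1/8$, $1/12$, $1/16$.

The next result shows that with a doubly logarithmic number of averages, the extra logarithms also disappear.

\begin{theorem}\label{thm:loglog}
Let $2\le R\le N$. For every kernel and every $\sigma$, there is a detector of level $\alpha$ with at most $\log_2\log_2R+6$ averages and
\[
\mathcal D(T)\le C\log(N/\alpha).
\]
It stores $O(1)$ scalars per average, and each observation updates at most one average.
\end{theorem}

Solving the bounds of Theorems~\ref{thm:upper}--\ref{thm:loglog} for $r$ gives the following.

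\begin{corollary}
Fix $\alpha$, let $R=\sqrt N$ and let $N\to\infty$. The smallest number of averages that guarantees the minimax price $C\log(N/\alpha)$ for every kernel and noise level is
\[
(1+o(1))\log_2\log N.
\]
The same holds for the price $(\log N)^b$, for any fixed $b>1$. With deterministic weights and $b>5$, the smallest number is of order $\log N/\log\log N$.
\end{corollary}

For bounded kernels, the horizon, the range and the pre-change embedding can all be dispensed with.

\begin{theorem}\label{thm:unknown}
Suppose that $K(x,x)\le1$ for all $x$. There is a detector, whose only inputs are $\alpha$ and the stream $(Y_t)$, such that for all $p$, $q$ and $k\ge1$,
\[
\Pp_\infty(T<\infty)\le\alpha,\qquad
\E_k[\min(T-k,k)\mid T>k]\le\frac{C\log(k/\alpha)}{\Delta^2}.
\]
At time $t\ge2$ it stores at most $\log_2\log_2t+9$ vectors and $O(1)$ scalars per vector, and it performs $O(1)$ vector operations.
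\end{theorem}

Some truncation of the delay is unavoidable here. If $p$ and $q$ are mutually absolutely continuous, then $\Pp_k$ is equivalent to the no-change law under $q$, and so $\Pp_k(T=\infty)>0$. At any fixed confidence, Markov's inequality turns Theorem~\ref{thm:unknown} into the delay rate of \citet{kalinke} and \citet{moen}, under their signal condition $k\Delta^2\gtrsim\log(k/\alpha)$, with exponentially fewer stored vectors. The theorem applies in particular to the finite-dimensional kernel defined by random Fourier features \citep{rahimi}, with $\Delta$ the MMD of that kernel.

\subsection{A randomized forgetting factor}

Let $L:=\lceil C_0\log(N/\alpha)\rceil$, where $C_0$ is a sufficiently large absolute constant. The basic component of RAFF is a \emph{unit}, which stores one average. It has a \emph{load} $\beta\in(0,1/2]$ and a top level $J\le L$, and is given in Algorithm~\ref{alg:unit}.

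A \emph{trial} of length $a$ resets the average, accumulates the next $a$ features and computes $U=\sum_{s<t}\ip{Z_s}{Z_t}$ over them. It \emph{fires} if $U>6a\sigma$. A \emph{run} at level $j$ repeats trials of length $2^j$ for as long as more than half of them have fired. It raises an alarm if it survives $L$ trials. The forgetting factor is thus $0$ at the start of a trial and $1$ within it, and the data decide how long a chosen memory length is kept.

\begin{algorithm}[ht]
\caption{One RAFF unit}\label{alg:unit}
\small
\begin{algorithmic}[1]
\Require Centred features; noise level $\sigma$; load $\beta$; top level $J$; run length $L$.
\State Set $\rho=\beta/(8J)$.
\Loop
\State Draw $j\in\{0,\ldots,J\}$, where each $j\ge1$ has probability $\rho2^{-j}$.
\If{$j=0$}
\State Skip the next observation.
\Else
\State Set $\mathit{score}=0$.
\Repeat
\State Set $M=0$ and $U=0$.
\State For each of the next $2^j$ features $z$, set $U\gets U+\ip Mz$ and then $M\gets M+z$.
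\State Add $1$ to $\mathit{score}$ if $U>6\cdot2^j\sigma$, and subtract $1$ otherwise.
\Until{$\mathit{score}\le0$ or $L$ trials are complete.}
\State Raise an alarm if $\mathit{score}>0$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Write $n=n(p,q)$. Lemma~\ref{lem:unit} below shows that a single unit detects the change within $O(nL\beta^{-1}\log(1/\beta))$ observations with probability $1-\beta$. One average therefore already achieves the optimal delay rate at any fixed confidence. Its expected delay is nevertheless poor, because with probability of order $\beta$ the change finds it occupied by a very long run.

\subsection{Combining units}\label{sec:bank}

RAFF runs units $f=0,\ldots,r-1$ with independent seeds and stops at the first alarm. Unit $f$ receives only the observations with $t\equiv2^f\pmod{2^{f+1}}$. These sets of times are disjoint, so the units are independent.

Unit $f$ is needed only when all earlier units fail, which has probability at most $\beta_0\cdots\beta_{f-1}$. It can afford to be slower by the reciprocal of this probability, so its own load can be as small as $\beta_f\approx\beta_0\cdots\beta_{f-1}$. Each new unit thus squares the probability of failure. This is the source of the term $2^r$ in $\nu_r$.

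\subsection{Curvature tests}\label{sec:curv}

The exact exponent requires some use to be made of an average that is occupied by a long trial. Let $U_u$ be the value of $U$ after $u$ observations of a trial, so that $2U_u=\|M\|^2-\sum\|z\|^2$. After a change, the mean of $U_u$ bends upwards, and a second difference detects this long before the trial ends.

For each $\tau\in\{1,2,4,\ldots\}$, cut the trial, from its start, into \emph{groups} of $2L\tau$ observations. Cut each group into $L$ \emph{probes} $(u,u+2\tau]$. A probe fires if
\begin{equation}\label{eq:probe}
Q:=U_{u+2\tau}-2U_{u+\tau}+U_u>4\tau\sigma.
\end{equation}
A \emph{curvature alarm} is raised at the end of a complete group in which more than $3L/4$ probes fire. These tests need $O(J)$ scalars and no further vector, and they are used only for Theorem~\ref{thm:upper}. Inside a trial of length $a$, they detect the change after about $(an^2)^{1/3}$ observations.

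\section{Conclusion}\label{sec:conc}

We have determined, up to logarithmic factors, what adaptive forgetting can achieve with any given number of averages. It is exponentially more economical than deterministic forgetting, and it reaches the minimax delay with $(1+o(1))\log_2\log N$ averages but not with fewer.

The scope of the results is as follows. The lower bound counts averages that are accessed through inner products. It is not a bound on bits, and it does not cover procedures that process the coordinates of a feature vector separately. It is a worst case over kernels and noise levels, attained in high dimension, so it does not show that the storage in Theorem~\ref{thm:unknown} is necessary for each fixed kernel. The delay is averaged over the state of the detector at the changepoint, as in \citet{pollak} and \citet{jb}, and we make no claim for the worst-history criterion of \citet{lorden}. Finally, the constants have not been optimized, and RAFF has not been evaluated numerically.

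\clearpage
\section{Supplementary Material}\label{sec:supp}

We first analyse a single unit. We then prove Theorems~\ref{thm:loglog} and \ref{thm:unknown}, Theorem~\ref{thm:upper}, and finally Theorem~\ref{thm:lower}. We use repeatedly that covariance operators $\Sigma,\Sigma'$ with Hilbert--Schmidt norm at most $\sigma$ satisfy $\ip h{\Sigma h}\le\sigma\|h\|^2$ and $\operatorname{tr}(\Sigma\Sigma')\le\sigma^2$.

\subsection{Analysis of one unit}

\begin{lemma}\label{lem:trial}
Consider a trial of length $a\ge2$ on i.i.d.\ features with mean $\delta$ and covariance $\Sigma$, where $\|\Sigma\|_{\HS}\le\sigma$. Let $v=a\|\delta\|^2/\sigma$.
\begin{enumerate}
\item[(i)] $U/(a\sigma)$ has mean in $[v/4,v/2]$ and variance at most $v+1/2$.
\item[(ii)] If $v\le1$, then more than half of $l$ independent trials fire with probability at most $2^{-l}$. Hence a run raises an alarm with probability at most $2^{-L}$, and has at most $2$ trials on average.
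\item[(iii)] If $v\ge2^9$, then a run raises an alarm with probability at least $7/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi_t=Z_t-\delta$,
\[
U=\binom a2\|\delta\|^2+(a-1)\sum_t\ip\delta{\xi_t}+\sum_{s<t}\ip{\xi_s}{\xi_t}.
\]
The random terms are centred and uncorrelated. Hence
\begin{equation}\label{eq:varU}
\operatorname{Var}U\le a^3\sigma\|\delta\|^2+a^2\sigma^2/2,
\end{equation}
and (i) follows. If $v\le1$, Chebyshev's inequality bounds the firing probability by $1.5/5.5^2<1/16$. The probability in (ii) is then at most $2^l16^{-l/2}=2^{-l}$. If $v\ge2^9$, a trial fails to fire with probability at most $(v+1/2)/(v/4-6)^2<1/16$. A simple random walk started at $0$ with upward probability $\pi\ge15/16$ is positive at all later times with probability $2\pi-1\ge7/8$.
\end{proof}

For the analysis, we let a unit continue after its alarms. Index its own observations by $1,2,\ldots$, and suppose that the change occurs after the $k$th. Let $D$ be the number of post-change observations up to and including the first alarm after the change. The unit is \emph{busy} if a run that began with one of the first $k$ observations also uses observation $k+1$. Let $D^0$ be the time to the first alarm of Algorithm~\ref{alg:unit} when it is started afresh on post-change data.

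\begin{lemma}\label{lem:unit}
Let the features have mean $\delta_0$ before the change and $\delta$ after it, and covariances of Hilbert--Schmidt norm at most $\sigma$. Let $n=\max\{1,\sigma/\|\delta\|^2\}$, and suppose that
\begin{equation}\label{eq:cond}
2^J\|\delta_0\|^2\le\sigma,\qquad2^9n\le2^J.
\end{equation}
For every $k\ge0$, the unit is busy with probability at most $\beta/4$, and
\begin{gather}
\Pp\{D>CnL\beta^{-1}\log(1/\beta)\}\le\beta,\label{eq:tail}\\
\E D^0\le CnL(\beta^{-1}+J),\qquad\E D\le\E D^0+\beta L2^J.\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
A level-$j$ run begins with a given observation $s+1\le k$ with probability at most $\rho2^{-j}$. Whether it then lasts more than $k-s$ observations depends only on pre-change data. Summing over $s$ gives at most $\rho2^{-j}$ times the mean length of a pre-change run. This length is at most $2\cdot2^j$ by \eqref{eq:cond} and Lemma~\ref{lem:trial}(ii). The unit is therefore busy with probability at most $2\rho J=\beta/4$.

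Call one pass through the main loop a cycle. On post-change data the cycles are i.i.d. Let $j_*\le J$ be the least integer with $2^{j_*}\ge2^9n$, so that $2^{j_*}<2^{10}n$. By Lemma~\ref{lem:trial}(iii), each cycle ends in an alarm with probability at least $\rho2^{-j_*-1}$. The number $\mathcal N$ of cycles up to the first alarm is thus geometric, with mean at most $2^{j_*+1}/\rho$.

By Wald's identity, these cycles contain at most $2^{j_*+1-j}$ level-$j$ runs on average. The mean time spent in them is at most $2^{j_*+1}$ times the mean number of trials in such a run. That number is always at most $L$. It is at most $2$ when $1\le j\le j_*-10$, because then $2^j<n$ and Lemma~\ref{lem:trial}(ii) applies. Hence
\[
\E D^0\le2^{j_*+1}(\rho^{-1}+JL).
\]
A run in progress at the change ends within $L2^J$ observations, and the unit then starts afresh. This proves \eqref{eq:mean}.

Let $h=\lceil\log_2(8/\beta)\rceil$. For a fresh start, each of the following events has probability at most $\beta/4$:
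\begin{itemize}
\item $\mathcal N>1+2^{j_*+1}\rho^{-1}\log(4/\beta)$, by the geometric tail;
\item the first $\mathcal N$ cycles contain a run of level above $j_*+h$, because the mean number of such runs is at most $2^{1-h}$;
\item their runs of level at most $j_*+h$ take a total time above $(4/\beta)2^{j_*+1}\{2J+(h+10)L\}$, by Markov's inequality.
\end{itemize}
If the unit is not busy and none of these events occurs, then $D\le CnL\beta^{-1}\log(1/\beta)$. This proves \eqref{eq:tail}.
\end{proof}

Now combine units as in Section~\ref{sec:bank}, and let $D_f$ be the delay of unit $f$. The $D_f$ are independent, and $(T-k)^+\le\min_f2^{f+1}D_f$. Suppose that units $0,\ldots,g$ satisfy \eqref{eq:cond}. Consider the first $f<g$ whose delay is within the bound in \eqref{eq:tail}, and use unit $g$ if there is none. With $\pi_f:=\prod_{i<f}\beta_i$, this gives
\begin{equation}\label{eq:bank}
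\E_k(T-k)^+\le CnL\sum_{f<g}2^f\frac{\pi_f}{\beta_f}\log\frac1{\beta_f}+2^{g+1}\pi_g\,\E D_g.
\end{equation}

\subsection{Proof of Theorems \ref{thm:loglog} and \ref{thm:unknown}}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
Take $J=\lceil\log_2R\rceil+9$ for all units and $g=\lceil\log_2J\rceil$. Use units $f=0,\ldots,g$ with loads $\beta_f=2^{-2^f-6}$. Since $J\le11\log_2R$, there are at most $\log_2\log_2R+6$ units. At most $N$ runs begin by time $N$, so $\Pp_\infty(T\le N)\le N2^{-L}\le\alpha$.

We have $\pi_f=2^{7-6f}\beta_f$ and $\log(1/\beta_f)\le2^f+6$. The sum in \eqref{eq:bank} is therefore bounded by an absolute constant. Since $\beta_g\le2^{-J}$, \eqref{eq:mean} bounds the last term of \eqref{eq:bank} by
\[
C\beta_g\{nL(\beta_g^{-1}+J)+\beta_gL2^J\}\le CnL.
\]
Thus $\E_k(T-k)^+\le CnL$ for all $k\ge0$ and $n\le R$. Note that the proof has used the centring of the features only through \eqref{eq:cond}.
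\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Take $\sigma=1$. For $i\ge1$, epoch $i$ consists of the times in $(2^i,2^{i+1}]$. Let $\hat\mu_i$ be the mean of the first $2^{i-1}$ features, and put
\[
\alpha_i=\alpha2^{-i-1},\qquad L_i=\lceil C_0\log(2^i/\alpha_i)\rceil,\qquad R_i=2^{i-13}/L_i.
\]
If $R_i<2$, no test is made in epoch $i$. Otherwise, start the detector of Theorem~\ref{thm:loglog}, with parameters $(N,\alpha,R)=(2^i,\alpha_i,R_i)$, on the features $Y_t-\hat\mu_i$, $t>2^i$. Discard it at the end of the epoch. Besides its averages, we store only $\hat\mu_i$, $\hat\mu_{i+1}$ and the running sum of the features. This gives the stated costs.

The error $\|\hat\mu_i-\mu_p\|$ has mean at most $2^{-(i-1)/2}$, and replacing one observation changes it by at most $2/2^{i-1}$. By the bounded differences inequality \citep{mcdiarmid}, with probability at least $1-\alpha_i$,
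\begin{equation}\label{eq:ref}
\|\hat\mu_i-\mu_p\|^2\le\frac{\big(1+\sqrt{2\log(1/\alpha_i)}\big)^2}{2^{i-1}}\le\frac{8L_i}{2^i}=\frac1{2^{10}R_i}.
\end{equation}
The data in epoch $i$ are independent of $\hat\mu_i$. Since $2^J\le2^{10}R_i$, \eqref{eq:ref} implies the first condition in \eqref{eq:cond}. Hence $\Pp_\infty(T<\infty)\le\sum_{i\ge1}2\alpha_i=\alpha$.

The delay bound is trivial unless $k\Delta^2\ge C\log(k/\alpha)$ for a large constant $C$. Assume this, and let $2^i\le k<2^{i+1}$. Since $\Delta\le2$, we then have $i\ge1$ and $R_i,R_{i+1}\ge8/\Delta^2\ge2$. Both $\hat\mu_i$ and $\hat\mu_{i+1}$ use only pre-change data.

For $l\in\{i,i+1\}$, let $D^{(l)}$ be the delay that the detector of epoch $l$ would have if it were never discarded, measured from time $\max(k,2^l)$. Then $(T-k)^+\le D^{(i)}+D^{(i+1)}$ whenever $D^{(i+1)}\le k$, and in all cases
\[
\min\{(T-k)^+,k\}\le\min(D^{(i)},k)+\min(D^{(i+1)},k).
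\]
If \eqref{eq:ref} holds in epoch $l$, then $\|\mu_q-\hat\mu_l\|\ge\Delta/2$. The preceding proof then applies conditionally on $\hat\mu_l$, with $n\le4/\Delta^2\le R_l$. Therefore $\E\min(D^{(l)},k)\le CL_l/\Delta^2+k\alpha_l$. Finally, $k\alpha_l\le1$, $L_l\le C\log(k/\alpha)$ and $\Pp_k(T>k)\ge1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

In this subsection the features are exactly centred before the change, and $n=n(p,q)$.

\begin{lemma}\label{lem:curv}
Under $\Pp_\infty$, a group raises a curvature alarm with conditional probability at most $e^{-L/15}$, given the past at its start. Under $\Pp_k$, consider a trial with a fixed starting time and length at most $a$, which contains at least $w\ge1$ post-change observations. The probability of no curvature alarm during the first $w$ of them is at most
\begin{equation}\label{eq:curv}
CL^3\Big(\frac{an^2}{w^3}+\frac nw\Big).
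\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be the stored vector at the start of a probe. Let $S_1,S_2$ be the sums of the features over the two halves of the probe, and let $U^{(1)},U^{(2)}$ be the sums of pairwise inner products within them. Then
\[
Q=\big\{\ip M{S_2-S_1}+U^{(2)}-U^{(1)}\big\}+\ip{S_1}{S_2}.
\]
Under $\Pp_\infty$, exchanging the halves shows that the term in braces is symmetric, conditionally on the past. Also $\E\ip{S_1}{S_2}^2\le\tau^2\sigma^2$. Each probe therefore fires with conditional probability at most $1/2+1/16$. The Azuma--Hoeffding inequality bounds the alarm probability by $\exp\{-2L(3/16)^2\}\le e^{-L/15}$.

The bound \eqref{eq:curv} is trivial if $w<4L$. Otherwise, let $\tau$ be the largest power of two with $4L\tau\le w$. The first $4L\tau$ post-change observations of the trial contain a complete group. For each of its probes, $\E Q=\tau^2\Delta^2$ and
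\[
\operatorname{Var}\ip M{S_2-S_1}=2\tau\,\E\ip M{\Sigma_qM}\le2\tau\{a\sigma^2+(4L\tau)^2\sigma\Delta^2\}.
\]
As in \eqref{eq:varU}, each of $U^{(1)}$, $U^{(2)}$ and $\ip{S_1}{S_2}$ has variance at most $\tau^2\sigma^2+2\tau^3\sigma\Delta^2$. Since $\tau\le a$,
\[
\operatorname{Var}Q\le C(\tau a\sigma^2+L^2\tau^3\sigma\Delta^2).
\]
If $\tau\ge8n$, the threshold in \eqref{eq:probe} is at most $\E Q/2$. By Chebyshev's inequality, the probe then fails to fire with probability at most $C(an^2/\tau^3+L^2n/\tau)$. This bound is trivially true if $\tau<8n$. By Markov's inequality, at least $L/4$ probes fail with at most four times this probability. Since $\tau>w/(8L)$, \eqref{eq:curv} follows.
\end{proof}

\begin{lemma}\label{lem:soft}
A unit with curvature tests and $2^9n\le2^J$ satisfies
\[
\E D\le CL^5\{n/\beta+\beta(2^Jn^2)^{1/3}\}.
\]
\end{lemma}

\begin{proof}
Put $a=2^J$. When the unit is busy, let $\Xi$ be the number of post-change observations until its run ends or a curvature alarm is raised. Condition on being busy, on the level $j$, and on the starting time of the trial that contains observation $k+1$. This event is determined before that trial starts, so it does not affect the law of the data from then on.

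Let $w\ge L$ and $w'=\lfloor w/L\rfloor$. The event $\Xi>w$ is possible only if $L2^j>w$, in which case every trial of the run is longer than $w'$. If the current trial contains at least $w'$ post-change observations, apply Lemma~\ref{lem:curv} to it. Otherwise, on $\Xi>w$ the next trial takes place, and we apply the lemma to that trial. Since $2w'\le w$, in both cases
\[
\Pp(\Xi>w\mid\text{busy})\le C\big(L^6an^2/w^3+L^4n/w\big).
\]
Summing the minimum of $1$ and this bound over $w<La$, and using $n\le a$, gives
\[
\E[\Xi\mid\text{busy}]\le CL^2(an^2)^{1/3}+CL^5n\le CL^5(an^2)^{1/3}.
\]
By Lemma~\ref{lem:unit}, $\E D\le\E D^0+\beta\,\E[\Xi\mid\text{busy}]$, and the result follows from \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Adaptive weights.} Let $\Gamma=R^{1/\nu_r}$ and $R_f=R\,\Gamma^{-\nu_f}$, so that $R_0=R$ and $R_r=1$. For $f=0,\ldots,r-1$, give unit $f$ curvature tests and the parameters
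\[
\beta_f=2^{-6}\Gamma^{-2^f},\qquad J_f=\lceil\log_2R_f\rceil+9.
\]
At most $N$ runs and $NL$ groups begin by time $N$. Hence $\Pp_\infty(T\le N)\le N2^{-L}+NLe^{-L/15}\le\alpha$.

Given $n\le R$, choose $g<r$ with $R_{g+1}\le n\le R_g$. Units $0,\ldots,g$ satisfy \eqref{eq:cond}. We have $\pi_f=2^{6-6f}\Gamma\beta_f$ and $\log(1/\beta_f)\le CL$, so the first term of \eqref{eq:bank} is at most $CnL^2\Gamma$. By Lemma~\ref{lem:soft}, the second is at most
\[
CL^5n\Gamma\big\{1+\beta_g^2(R_g/R_{g+1})^{1/3}\big\}.
\]
Since $\nu_{g+1}-\nu_g=6\cdot2^g$, we have $(R_g/R_{g+1})^{1/3}=\Gamma^{2^{g+1}}\le\beta_g^{-2}$. Thus $\mathcal D(T)\le CL^5\Gamma$.

\medskip\noindent
\emph{Deterministic weights.} We may assume that $r\le\lceil\log_2R\rceil$, since $R^{1/(4r)}$ is already bounded at this value. Let $\Gamma=R^{1/(4r)}$. Average $f\in\{0,\ldots,r-1\}$ receives every observation. It performs consecutive trials, with curvature tests, whose length $a$ is the power of two in $(\Gamma^{4f+3},2\Gamma^{4f+3}]$.

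In addition, for each power of two $h$ with $1\le h\le2^{19}R^2$, its trials are pooled $h$ at a time. A pool fires if the sum of its $h$ values of $U$ exceeds $6\sqrt h\,a\sigma$. Pools are arranged in consecutive batches of $L$, and an alarm is raised if more than half of a batch fire. After division by $\sqrt h\,a\sigma$, the pooled sum satisfies Lemma~\ref{lem:trial}(i) with $\sqrt h\,v$ in place of $v$. So a batch raises an alarm with probability at most $2^{-L}$ before the change, and at least $7/8$ after it if $\sqrt h\,a\ge2^9n$. A union bound gives $\Pp_\infty(T\le N)\le CNL^2e^{-L/15}\le\alpha$. Taking the least such $h$, the batches that begin after any fixed post-change time produce an alarm within mean time
\begin{equation}\label{eq:pool}
3Lha\le CL(a+n^2/a).
\end{equation}

Given $n\le R$, choose $f$ with $\Gamma^{4f}\le n\le\Gamma^{4f+4}$, and let $D$ be the delay of average $f$. If $n\ge a$, then \eqref{eq:pool} gives $\E D\le CLn\Gamma$. Suppose that $n<a$. For $w\le a$, the first $w$ post-change observations meet at most two trials, and one of these contains at least half of them. Hence $\Pp(D>w)$ is bounded by \eqref{eq:curv}, with a larger constant. In particular, $\Pp(D>a)\le CL^3n/a$. The batches that begin after time $k+a$ are independent of this event. Summing over $w\le a$ and using \eqref{eq:pool} afterwards,
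\[
\E D\le CL(an^2)^{1/3}+CL^4n+CL^3\frac na\cdot La\le CL^4n\Gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The proof has four steps. We first replace the kernel matrix by an array of independent Gaussian variables. We then show that a detector with a small price must collect information at every time scale. Next, we show that collecting information at one scale ties up one more of its $r$ dimensions at much shorter scales. An induction on the number of such dimensions completes the proof.

Replace $N$ by the largest power of two not exceeding it, so that $N\ge4$ and $R^2\le2N$. Let $\ell$ be the least power of two with $\ell\ge1+\log_2N$. A \emph{dyadic block} of length $m$, where $m\le N$ is a power of two, is an interval of integers $(im,(i+1)m]\subset(0,N]$. Powers of two may have negative exponents.

\paragraph{Step 1: a Gaussian array.}
For $0<\theta\le1$ and a fixed unit vector $u_0\in\mathbb R^d$, let
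\[
p=\mathcal N(0,I_d),\qquad q_\theta=\mathcal N\big((\theta\sqrt d)^{1/2}u_0,\ \eta I_d\big),\qquad\eta=1-\theta/\sqrt d.
\]
For $s<t\le N$, let $G_{st}=e\sqrt d\,\ip{Z_s}{Z_t}$, and let $G_{tt}=(\|X_t\|^2-d)/\sqrt d$. Let $\Q_{k,\theta}$ be the law of an array with independent entries
\[
G_{st}\sim\mathcal N(\theta\one\{s>k\},1)\quad(s<t),\qquad G_{tt}\sim\mathcal N(0,2).
\]
Let $\Q_\infty$ be the same law with all means zero.

\begin{lemma}\label{lem:goe}
Fix $N$, $k$ and $\theta$, and let $d\to\infty$. Eventually $p,q_\theta\in\mathcal P_\sigma$ and $n(p,q_\theta)\le2/\theta$. The laws of $G$ under $\Pp_k$ and $\Pp_\infty$ converge in total variation to $\Q_{k,\theta}$ and $\Q_\infty$.
\end{lemma}

\begin{proof}
Gaussian integration (see \citealp{jb}, Section~4) gives
\[
\|\Sigma_{q_\theta}\|_{\HS}^2=\Big(1+\frac{4\eta}d\Big)^{-d/2}-2\Big\{\Big(1+\frac\eta d\Big)\Big(1+\frac{3\eta}d\Big)\Big\}^{-d/2}+\Big(1+\frac{2\eta}d\Big)^{-d}\sim\frac1{e^2d}.
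\]
The same holds for $p$, with $\eta=1$. Similarly, $\|\mu_p\|^2$ and $\ip{\mu_p}{\mu_{q_\theta}}$ both equal $e^{-1}+O(1/d)$, while $\|\mu_{q_\theta}\|^2=e^{-\eta}+O(1/d)$. Thus $\Delta^2\sim\theta/(e\sqrt d)$ and $\sigma/\Delta^2\to e/(2\theta)$. This proves the first claim.

Let $W_{st}=(X_s^\top X_t-d\one\{s=t\})/\sqrt d$ for $s\le t$. For standard Gaussian data and fixed $N$, the law of this normalized Wishart array converges in total variation to $\Q_\infty$ \citep{jiangli,bubeck}. Under $\Pp_k$, separate the coordinate along $u_0$ from the other $d-1$. This writes $W$ as such an array, with its entries multiplied by constants tending to $1$, plus an independent array. The latter has off-diagonal entries $(u_0^\top X_s)(u_0^\top X_t)/\sqrt d$, which converge in probability to $\theta\one\{s>k\}$. Its diagonal entries converge in probability to $0$, since for $t>k$ they equal $\{(u_0^\top X_t)^2+\eta(d-1)-d\}/\sqrt d$. Nondegenerate Gaussian laws are continuous in total variation under shifts and scalings. So the law of $W$ converges in total variation to $\Q_{k,\theta}$.

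Finally, $\ip{Z_s}{Z_t}=K(X_s,X_t)-\mu_p(X_s)-\mu_p(X_t)+\|\mu_p\|^2$, where for $s<t$,
\[
K(X_s,X_t)=\exp\Big\{-1+\frac{2W_{st}-W_{ss}-W_{tt}}{2\sqrt d}\Big\},\qquad
\mu_p(X_t)=\Big(1+\frac1d\Big)^{-d/2}\exp\Big\{-\frac{d+\sqrt d\,W_{tt}}{2d+2}\Big\}.
\]
Hence $G=\Psi_d(W)$ for a smooth map $\Psi_d$ that fixes the diagonal. Given the diagonal, $G_{st}$ is an increasing function of $W_{st}$ alone, so $\Psi_d$ is injective. Locally uniformly, $G_{st}-W_{st}\to0$ and $\partial G_{st}/\partial W_{st}\to1$. The image of $\Q_{k,\theta}$ under $\Psi_d$ therefore has a density that converges pointwise to that of $\Q_{k,\theta}$. Scheff\'e's lemma and the triangle inequality complete the proof. The case of $\Pp_\infty$ is the case $k=N$.
\end{proof}

Use the finitely many values $\theta=1$ and $\theta=1/(n\sqrt\ell)$, with $n\in\{1,2,4,\ldots,N\}$. Fix $d$ so large that Lemma~\ref{lem:goe} holds for all of them and for all $k\le N$, with total variation errors at most $N^{-2}$. This choice does not depend on the detector.

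The case $\theta=1$ shows that $\mathcal D(T)\ge1/2$. The theorem is thus trivial if $R<2\sqrt\ell$, and also if $\mathcal D(T)=\infty$. Otherwise, let $R'$ be the largest power of two not exceeding $R/(2\sqrt\ell)$, and let $H$ be the least power of two with
\[
H\ge2^9\ell^{5/2}\mathcal D(T).
\]
If $2HR'>N$, then $H\ge R/2$ and the theorem follows. We therefore assume that $2HR'\le N$.

\paragraph{Step 2: the information collected in a block.}
By \eqref{eq:update}, $M^i_t=\sum_{s\le t}w^i_{t,s}Z_s$ for weight vectors $w^i_t\in\mathbb R^N$. Let $V_t$ be their span, and let $P_t$ be the orthogonal projection onto it. With $\mathbf e_t$ the $t$th coordinate vector,
\begin{equation}\label{eq:nested}
V_0=\{0\},\qquad\dim V_t\le r,\qquad V_t\subset V_{t-1}+\mathbb R\mathbf e_t.
\end{equation}
Let $g_t=\sum_{s<t}G_{st}\mathbf e_s$. Given the past, the scalars observed at time $t$ are functions of $G_{tt}$ and $P_{t-1}g_t$. Up to time $N$, the detector is therefore a function of its seed and of $G$, and we may run it under $\Q_\infty$ and $\Q_{k,\theta}$. In particular, $\Q_\infty(T>N)\ge1/4$.

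For a block $B=(k,k+m]$, define
\[
I(B):=\sum_{t\in B}\|h_t\|^2,\qquad h_t:=P_{t-1}\one_{(k,t-1]},
\]
where $\one_A\in\mathbb R^N$ is the indicator vector of $A$.

\begin{lemma}\label{lem:info}
For every dyadic block $B$ of length $m$ and every power of two $n\in[1,R']$,
\[
\Q_\infty\{T>N,\ I(B)\le n^2\}<\frac{Hn}{4\ell^2m}.
\]
\end{lemma}

\begin{proof}
Let $B=(k,k+m]$ and $\theta=1/(n\sqrt\ell)$, so that $n(p,q_\theta)\le2n\sqrt\ell\le R$. Let $\mathcal G_t$ be generated by the seed, the diagonal of $G$, and the vectors $P_{s-1}g_s$ with $s\le t$. Under both laws, $g_t$ is independent of $\mathcal G_{t-1}$. For $t\in B$, the conditional law of $P_{t-1}g_t$ is $\mathcal N(\theta h_t,P_{t-1})$ under $\Q_{k,\theta}$ and $\mathcal N(0,P_{t-1})$ under $\Q_\infty$. The likelihood ratio on $\mathcal G_{k+m}$ is therefore
\[
\exp\{\theta S-\theta^2I(B)/2\},\qquad S=\sum_{t\in B}h_t^\top g_t.
\]
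Under $\Q_\infty$, $\exp\{-uS-u^2I(B)/2\}$ has mean one for every $u$. Taking $u=2\sqrt\ell/n$ gives
\[
\Q_\infty\{S<-2n\sqrt\ell,\ I(B)\le n^2\}\le e^{-2\ell}\le N^{-2}.
\]
On $\{S\ge-2n\sqrt\ell,\ I(B)\le n^2\}$, the likelihood ratio is at least $e^{-3}$. Markov's inequality for the delay gives $\Q_{k,\theta}(T>k+m)\le2\mathcal D(T)\sqrt\ell\,n/m+N^{-2}$. The probability in the lemma is thus at most
\[
e^3\big\{2\mathcal D(T)\sqrt\ell\,n/m+N^{-2}\big\}+N^{-2}\le84\,\mathcal D(T)\sqrt\ell\,n/m<\frac{Hn}{4\ell^2m}.\qedhere
\]
\end{proof}

Let $\phi(m,n)$ be the fraction of dyadic blocks of length $m$ with $I(B)\le n^2$. By Lemma~\ref{lem:info} and Markov's inequality, $\Q_\infty\{T>N,\ \phi(m,n)\ge Hn/m\}<1/(4\ell^2)$. There are at most $\ell^2$ pairs $(m,n)$, and $\Q_\infty(T>N)\ge1/4$. Hence there is a realization of $(V_t)$ for which
\begin{equation}\label{eq:frac}
\phi(m,n)<Hn/m\qquad\text{for all powers of two } m\in[1,N],\ n\in[1,R'].
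\end{equation}
We fix this realization. The rest of the argument is deterministic.

\paragraph{Step 3: collecting information ties up a dimension.}
Let $\Pi_u$ be the projection onto the first $u$ coordinates. By \eqref{eq:nested}, $\Pi_vV_t\subset V_v$ for $v\le t$. The contractions $\Phi(u,t):=\Pi_uP_t$ therefore satisfy
\[
\Phi(u,t)=\Pi_uP_v\Pi_vP_t=\Phi(u,v)\Phi(v,t),\qquad u\le v\le t.
\]
For $A=(u,t]$, let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of $\Phi(u,t)$, extended by zeros, and define
\[
F_f(A):=-\sum_{j\le f}\log s_j(A)^2\in[0,\infty].
\]
A small value of $F_f(A)$ means that $f$ of the stored directions have forgotten almost nothing during $A$. Since $\Phi(u,t)$ has rank at most $r$, we have $s_{r+1}(A)=0$. By the factorization, $s_j(A')\ge s_j(A)$ whenever $A'\subset A$. The product of the $f$ largest singular values is submultiplicative \citep[Theorem~3.3.4]{horn}. Hence
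\begin{equation}\label{eq:super}
\sum_iF_f(A_i)\le F_f(A)\qquad\text{for disjoint intervals }A_i\subset A.
\end{equation}

\begin{lemma}\label{lem:retain}
Let $n\ge1$ and $x\le1$ be powers of two, and let $B$ be a dyadic block of length $m=n/x$. Suppose that $F_f(B)\le x^2/32$ and $I(B)>n^2$, where $0\le f\le r$. Then $f<r$. If also $nx\ge8$, there is a power of two $y\in[x/8,1]$ such that $B$ contains disjoint intervals $A$ of length $yn$, each with $F_{f+1}(A)\le4\ell$, which together cover at least a fraction $x/(16y\ell)$ of $B$.
\end{lemma}

\begin{proof}
Write $B=(k,k+m]$ and $\epsilon=x^2/32$. For $k\le u\le t\le k+m$, call $(u,t]$ \emph{retentive} if $s_{f+1}((u,t])^2\ge\epsilon$. A subinterval of a retentive interval is retentive. Since $x\ge1/N$, a retentive interval $A$ has $F_{f+1}(A)\le\epsilon+\log(1/\epsilon)\le4\ell$. We claim that
\begin{equation}\label{eq:small}
\|P_t\one_{(k,u]}\|^2\le3\epsilon m\qquad\text{if $(u,t]$ is not retentive.}
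\end{equation}

Suppose that the inequality fails, and let $z$ be the unit vector along $\one_{(k,u]}$. Then $\|P_tz\|^2>3\epsilon$. Since $F_f((k,t])\le\epsilon$, there is an $f$-dimensional subspace $\mathcal W$ of the range of $\Pi_k$ on which $\|P_tw\|^2\ge(1-\epsilon)\|w\|^2$. For $w\in\mathcal W$ we have $w\perp z$, so
\[
|z^\top P_tw|=|z^\top(w-P_tw)|\le\sqrt\epsilon\,\|w\|.
\]
For real $b$, using $2\sqrt\epsilon\,|b|\,\|w\|\le\|w\|^2/2+2\epsilon b^2$, we obtain
\[
\|P_t(w+bz)\|^2\ge(1-\epsilon)\|w\|^2+3\epsilon b^2-2\sqrt\epsilon\,|b|\,\|w\|\ge\epsilon\|w+bz\|^2.
\]
The space $\mathcal W+\mathbb Rz$ has dimension $f+1$ and lies in the range of $\Pi_u$. By the Courant--Fischer theorem, $(u,t]$ is retentive. This proves \eqref{eq:small}.

If $f=r$, no interval is retentive. Taking $u=t$ in \eqref{eq:small} gives $I(B)\le3\epsilon m^2<n^2$, a contradiction. So $f<r$.

Now suppose that $nx\ge8$. For $t\in B$, let $a(t)$ be the greatest length of a retentive interval $(u,t]\subset B$, or $0$ if there is none. If $a(t)<t-k$, apply \eqref{eq:small} with $u=t-a(t)-1$ and use $\|P_t\one_{(u,t]}\|^2\le t-u$. This gives
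\[
\|P_t\one_{(k,t]}\|^2\le6\epsilon m+2a(t)+2,
\]
which also holds trivially if $a(t)=t-k$. We have $6\epsilon m^2\le n^2/4$ and $2m\le n^2/4$. Summing over $t\in B$, the assumption $I(B)>n^2$ yields $\sum_{t\in B}a(t)>n^2/4$.

The terms with $a(t)<nx/8$ contribute at most $n^2/8$. Sort the others into at most $\ell$ dyadic classes. For some power of two $a\ge nx/8$, more than $n^2/(16a\ell)$ times $t$ then satisfy $a\le a(t)<2a$. For each of them, $(t-a,t]$ is retentive. Choosing greedily from the right gives disjoint such intervals that cover all these times. Their total length therefore exceeds $n^2/(16a\ell)$. If $a\le n$, take $y=a/n$. If $a>n$, take $y=1$ and a single retentive interval of length $n$, which covers a fraction $x$ of $B$.
\end{proof}

Let $A$ be one of the intervals in Lemma~\ref{lem:retain}, and let $x'\le1$ be a power of two. Put
\begin{equation}\label{eq:next}
m':=\frac{yn\,x'^2}{2^9\ell},\qquad n':=x'm'=\frac{yn\,x'^3}{2^9\ell}.
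\end{equation}
Suppose that $n'\ge1$. Then $A$ contains at least $|A|/m'-1\ge3|A|/(4m')$ dyadic blocks $B'$ of length $m'$. By \eqref{eq:super}, at most $128\ell/x'^2=|A|/(4m')$ of them have $F_{f+1}(B')>x'^2/32$. Hence
\begin{equation}\label{eq:half}
\text{dyadic blocks $B'$ of length $m'$ with $F_{f+1}(B')\le x'^2/32$ cover at least half of $A$.}
\end{equation}

\paragraph{Step 4: induction on the number of dimensions.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Adaptive weights.} Let $n\in[1,R']$ and $x\le1$ be powers of two with $n/x\le N$. Say that $\mathcal S_f(n,x)$ holds if at least a fraction $2Hx$ of the dyadic blocks $B$ of length $n/x$ have $F_f(B)\le x^2/32$. With $\kappa=2^9\ell^2$, we prove by downward induction on $f=r,\ldots,0$ that
\begin{equation}\label{eq:claim}
\mathcal S_f(n,x)\quad\Longrightarrow\quad n<(\kappa/x)^{\nu_{r-f}}.
\end{equation}

Assume $\mathcal S_f(n,x)$. By \eqref{eq:frac}, more than a fraction $Hx$ of the blocks satisfy both hypotheses of Lemma~\ref{lem:retain}. Thus $f<r$, which settles the case $f=r$. If $nx<8$, the conclusion holds because $\nu_{r-f}\ge6$.

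Suppose that $nx\ge8$. There are at most $\ell$ possible values of $y$ in Lemma~\ref{lem:retain}. So one value is shared by at least a fraction $Hx/\ell$ of all blocks. Fix this value, put
\[
x':=\frac{x^2}{64y\ell^2}\le x,
\]
and define $m'$ and $n'$ by \eqref{eq:next}. If $n'\ge1$, then by \eqref{eq:half}, the fraction of dyadic blocks of length $m'$ with $F_{f+1}\le x'^2/32$ is at least
\[
\frac{Hx}\ell\cdot\frac x{16y\ell}\cdot\frac12=2Hx'.
\]
So $\mathcal S_{f+1}(n',x')$ holds. With $\nu=\nu_{r-f-1}$, the induction hypothesis gives $n'<(\kappa/x')^\nu$. This inequality is also true if $n'<1$. In either case, since $y\le1$,
\[
n=\frac{2^9\ell\,n'}{y\,x'^3}<2^9\ell\,\kappa^\nu(64\ell^2)^{\nu+3}\,y^{\nu+2}\,x^{-(2\nu+6)}\le(\kappa/x)^{2\nu+6}.
\]
As $2\nu+6=\nu_{r-f}$, this proves \eqref{eq:claim}.

Since $F_0=0$ and $2HR'\le N$, the statement $\mathcal S_0(R',1/(2H))$ holds. Hence $R'<(2H\kappa)^{\nu_r}$. Now $2H\kappa\le C\ell^{9/2}\mathcal D(T)$, $R'\ge R/(4\sqrt\ell)$ and $\nu_r\ge6$. Therefore $\mathcal D(T)\ge c\,\ell^{-5}R^{1/\nu_r}$.

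\medskip\noindent
\emph{Deterministic weights.} Here $I(B)$ is nonrandom. Since $\Q_\infty(T>N)\ge1/4$, Lemma~\ref{lem:info} shows that \emph{every} dyadic block of length $Hn$ has $I(B)>n^2$, for every power of two $n\in[1,R']$. We can thus keep $x=x'=1/H$ fixed and follow a single block.

Start with $f=0$, $n=R'$ and any dyadic block of length $HR'$. Put $\chi=2^{12}\ell H^4$. Suppose that we have a dyadic block of length $Hn$ with $F_f\le x^2/32$ and $\chi\le n\le R'$. Then $nx\ge8$. Lemma~\ref{lem:retain}, \eqref{eq:next} and \eqref{eq:half} give a dyadic block of length $Hn'$ with $F_{f+1}\le x^2/32$ and $n/\chi\le n'\le n$.

If $R'\ge\chi^r$, this step can be repeated until $f=r$, which contradicts Lemma~\ref{lem:retain}. Hence $R'<(2^{12}\ell H^4)^r$, and so $\mathcal D(T)\ge c\,\ell^{-5}R^{1/(4r)}$. Since $\ell\le C\log N$, the proof is complete.
\end{proof}

\end{document}
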